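# Ridge Projection from Values, Gradients and Hessians: Optimal Local Order $1+\sqrt2$ in Codimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that project a point onto a ridge of a kernel density estimate spend most of their time evaluating the log-density with its gradient and Hessian. We study how fast a deterministic method using only these evaluations can converge. We assume that the log-density is analytic, that the starting point is near a nondegenerate part of an $m$-dimensional ridge in $\mathbb R^d$, and that arithmetic is exact and free. For $1\le m\le d-1$, no method has worst-case order above $1+\sqrt2$ per evaluation. For $m=d-1$, we construct a method attaining this order, which determines the required number of evaluations up to an additive constant. In general, the best order is $1+\Theta(\log(\kappa+1)/\kappa)$, where $\kappa=\min\{m,d-m\}$. Quadratic convergence is therefore impossible when both dimension and codimension are large. The lower bounds already hold for Gaussian kernel density estimates with a prescribed bandwidth and unrestricted sample size.

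**Keywords:** ridge; density estimation; order of convergence; evaluation complexity; lower bound; Hermite interpolation

## 1 Introduction

Ridges of a probability density describe the curves and surfaces around which a noisy point set is concentrated. Ozertem and Erdogmus [5] proposed the *subspace-constrained mean-shift* method for projecting points onto them. Pulkkinen, Mäkelä and Karmitsa [8] developed a *generalized trust region Newton* method (GTRN) for the same task. They proved subsequential convergence and found experimentally that GTRN needs considerably fewer evaluations. Their unit of cost is one combined evaluation of value, gradient and Hessian, which takes a single pass through the sample.

It is natural to ask how far this cost can be reduced. Zhang and Chen [14] and Qiao [9] prove linear rates for mean-shift type methods. GTRN is also only linearly convergent in general (Remark 2.1), since it ignores the rotation of the Hessian eigenvectors, an effect studied in [9, 10]. Newton's method for the ridge equation would need third derivatives. In codimension one, we could instead give the scalar ridge equation to a derivative-free root finder. By a theorem of Brent, Winograd and Wolfe [2], such a solver has order at most two. We know of no earlier limit on the order of ridge projection itself.

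We make two contributions. First, we show that the optimal local order in codimension one is $1+\sqrt2$, for deterministic methods and analytic, nondegenerate problems. This case includes ridge curves in the plane, which make up six of the eight test problems in [8]. The barrier of [2] is passed by placing the evaluation points on a curve that becomes tangent to the last Hessian eigenvector. No method does better for any ridge of positive dimension, wherever it evaluates and however much it stores. Second, we determine the evaluation complexity for every dimension and codimension, asymptotically up to an absolute factor. It is governed by the smaller of the two.

The number $1+\sqrt2$ is known as the limiting order of line searches that interpolate values and first derivatives (Tamir [13]). The ridge equation involves derivatives transverse to any search curve, so neither of our bounds follows from that univariate result. From [2] we take the idea of perturbing a function without changing earlier evaluations. The main new ingredient is a sharp construction of such perturbations for arbitrary configurations in the plane.

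Section 2 defines the model and states the results. The methods are developed in Section 3 and the lower bounds in Section 4. Section 5 discusses what remains open, and three technical lemmata are proved in Appendix A.

## 2 Evaluation Model and Main Results

We specify the problems and their cost in Subsection 2.1 and state the bounds in Subsection 2.2. Throughout, $1\le m\le d-1$ and $\tau=1+\sqrt2$.

### 2.1 Problem Class

For a twice continuously differentiable $f:\mathbb R^d\to\mathbb R$, write $g=\nabla f$ and $H=\nabla^2f$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_i$. Where $\lambda_m>\lambda_{m+1}$, define

$$P=\sum_{i>m}v_iv_i^T,\qquad \xi=Pg.$$

A *ridge point* satisfies $\xi=0$, $\lambda_{m+1}<0$ and $\lambda_1>\dots>\lambda_{m+1}$. The *residual* $\|\xi\|$ is the quantity used in the stopping test of [8]. The main example is the *Gaussian log-kernel density estimate*

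$$f(x)=\log\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}G_h(x-y),$$

where $\mathcal Y$ is a finite sample and $G_h$ is the centered normal density with covariance $h^2I$.

**Definition 2.1.** For $K\ge1$ and $\eta>0$, the class $\mathcal F(K,\eta)$ consists of the pairs $(f,x_0)$ such that

1. $f$ extends holomorphically to the complex ball of radius $1/K$ about $x_0$, and $|f|\le K$ there;
2. at $x_0$ we have $\lambda_{m+1}\le-1/K$ and $\lambda_j-\lambda_{j+1}\ge1/K$ for $j\le m$;
3. $\|P(x_0)D\xi(x_0)u\|\ge\|u\|/K$ for all $u$ in the range of $P(x_0)$;
4. $\|\xi(x_0)\|\le\eta$.

An *$\varepsilon$-solution* is a point $x$ with $\|x-x_0\|\le1/K$ and $\|\xi(x)\|\le\varepsilon$.

For small $\eta$, these conditions say that $x_0$ is close to a ridge that crosses the search space of GTRN transversally.

A *method* is given $x_0$ and the parameters of the class. It chooses points of $\mathbb R^d$ by any deterministic adaptive rule, and an *evaluation* returns $(f,g,H)$ at the chosen point. The point it finally returns need not have been evaluated. All other computation is exact and free.

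Let $N(\varepsilon)$ be the least number of evaluations with which some method finds an $\varepsilon$-solution for every problem in $\mathcal F(K,\eta)$. Let $N_h(\varepsilon)$ be the same quantity for the Gaussian log-kernel density estimates in this class that have bandwidth $h$ and any sample size. Clearly $N_h\le N$. A method has *order* $r>1$ if it needs at most $\log\log(1/\varepsilon)/\log r+O(1)$ evaluations.

### 2.2 Bounds on the Number of Evaluations

In both theorems, $h>0$ is fixed, $K\ge K_0(d,h)$ is sufficiently large and $\eta\le\eta_0(d,K)$ is sufficiently small. The terms $O(1)$ remain bounded as $\varepsilon\to0$ and may depend on $d,h,K,\eta$.

**Theorem 2.1.** *For all $1\le m\le d-1$,*

$$N_h(\varepsilon)\ge\frac{\log\log(1/\varepsilon)}{\log(1+\sqrt2)}-O(1).$$

*If $m=d-1$, then both $N_h(\varepsilon)$ and $N(\varepsilon)$ equal $\log\log(1/\varepsilon)/\log(1+\sqrt2)+O(1)$.*

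**Theorem 2.2.** *Let $\kappa=\min\{m,d-m\}$ and $J=\min\{m,\lceil(d-m)/2\rceil\}$. Then*

$$\frac{J}{\log(8J^2)}\log\log\frac1\varepsilon-O(1)\ \le\ N_h(\varepsilon)\ \le\ N(\varepsilon)\ \le\ \frac{2\kappa}{\log(\kappa+1)}\log\log\frac1\varepsilon+O(1).$$

Since $\kappa/2\le J\le\kappa$, the two coefficients agree up to an absolute factor. Since $8J^2<2^J$ for $J\ge10$, order two is impossible when $m\ge10$ and $d-m\ge19$.

**Remark 2.1.** Suppose that $f$ is smooth, $m=d-1$, and GTRN converges to a ridge point without reaching it. Its steps tend to zero and its acceptance ratios tend to one, so it eventually takes the steps $-\langle g,v_d\rangle v_d/\lambda_d$. First-order perturbation theory gives

$$\partial_{v_d}\langle g,v_d\rangle=\lambda_d+D^3f[v_d,v_d,w_d],\qquad w_i=\sum_{j\ne i}\frac{\langle g,v_j\rangle}{\lambda_i-\lambda_j}\,v_j.\tag{1}$$

The ratio of successive residuals thus tends to $|D^3f[v_d,v_d,w_d]/\lambda_d|$. Convergence is superlinear only if this third derivative vanishes at the limit.

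## 3 Fast Projection onto the Ridge Set

We describe the method for codimension one in Subsection 3.1 and analyze it in Subsection 3.2. Other codimensions are treated in Subsection 3.3. In this section, $C$ denotes constants depending only on $d$ and $K$.

### 3.1 Interpolation along an Adapted Curve

Let $m=d-1$ and $u=v_d(x_0)$. For a symmetric matrix $A$ near $H(x_0)$, let $V(A)$ be the eigenvector of its smallest eigenvalue, scaled so that $\langle V(A),u\rangle=1$. Put

$$F(x)=\langle g(x),V(H(x))\rangle.$$

Then $\xi=FV/\|V\|^2$. Hence $\|\xi\|\le|F|$ and $|F(x_0)|\le\eta$, and $\alpha=\partial_uF(x_0)$ satisfies $|\alpha|\ge1/K$.

Suppose that the evaluation points lie on a curve $\gamma$. At each of them we know both $g\circ\gamma$ and its derivative $H\gamma'$. Hermite interpolation therefore predicts $H\gamma'$ much more accurately than Lagrange interpolation predicts $H$. If $\gamma'$ is nearly an eigenvector, this accuracy carries over to that eigenvector. We bend the curve at each iteration to maintain the alignment.

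For the nodes $s_{-1},s_0,\dots,s_n$ and the curve $\gamma_n$ constructed below, let $x_i=\gamma_n(s_i)$ and

$$\omega_n(s)=\prod_{i=-1}^n(s-s_i),\qquad E_n=|F(x_n)|+\|\gamma_n'(s_n)-V(H(x_n))\|.$$

The constant $B$ is fixed in Lemma 3.1. Step 3 is Powell's symmetric update [7].

> **Algorithm 1: projection in codimension one.**
>
> Evaluate at $x_0$. Terminate whenever an iterate satisfies $F(x_n)=0$.
>
> Set $\gamma_0(s)=x_0+su$, $s_0=0$ and $s_{-1}=|F(x_0)|^{1/2}$. Evaluate at $\gamma_0(s_{-1})$.
>
> **For** $n=0,1,\dots$:
>
> 1. For $b\perp u$, let $\gamma^b=\gamma_n+b\,\omega_n/\omega_n'(s_n)$.
> 2. Let $\hat g^b$ be the Hermite interpolant with values $g(x_i)$ and derivatives $H(x_i)(\gamma^b)'(s_i)$ at the nodes. Let $\tilde H$ be the Lagrange interpolant of the matrices $H(x_i)$.
> 3. Let $\hat H^b(s)$ be the symmetric matrix nearest to $\tilde H(s)$ in the Frobenius norm that maps $(\gamma^b)'(s)$ to $(\hat g^b)'(s)$.
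> 4. Find $s$ and $b\perp u$ with $|s-s_n|\le2K|F(x_n)|$ and $\|b\|\le BE_n$ such that
> $$\langle\hat g^b(s),V(\hat H^b(s))\rangle=0,\qquad(\gamma^b)'(s)-V(\hat H^b(s))=0.\tag{2}$$
> 5. Set $s_{n+1}=s$ and $\gamma_{n+1}=\gamma^b$. Evaluate at $x_{n+1}=\gamma^b(s)$.

Every curve $\gamma^b$ passes through all earlier points. System (2) consists of $d$ algebraic equations in $d$ unknowns and uses only stored data.

### 3.2 Convergence Analysis

Put $\Pi_n=|\omega_n'(s_n)|$ and $\theta_n=E_n/\Pi_n$. Then $\Pi_0=\theta_0\le\sqrt\eta$.

**Lemma 3.1.** *There are $B,C_1\ge1$ and $\delta>0$, depending only on $d$ and $K$, with the following property. Suppose that iteration $n$ is reached with distinct nodes and $F(x_n)\ne0$, and that*

$$\max_i|s_i|\le\delta,\qquad\sum_{j<n}\theta_j\le\delta,\qquad(n+1)\theta_n\le\delta,\qquad C_1^{n+1}\Pi_n\le\delta.\tag{3}$$

*Then Step 4 has a solution, and every solution gives*

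$$0<\Pi_{n+1}\le C_1\theta_n\Pi_n^2,\qquad\theta_{n+1}\le C_1^{n+1}\Pi_n.\tag{4}$$

*Proof.* The constants $C$ below do not depend on $B$, and $C_1$ is chosen larger than all of them. We write $o(1)$ for quantities tending to zero with $\delta$, uniformly in $n$, for fixed $B$. Let $(s,b)$ satisfy the bounds in Step 4, and put $\sigma=s-s_n$, $x=\gamma^b(s)$ and $T=(\gamma^b)'(s)$.

The distances $|s_n-s_i|$, $i<n$, are at most one, so each is at least their product $\Pi_n$. Hence $|\sigma|/|s_n-s_i|\le2K\theta_n$, and (3) gives

$$\omega_n(s)/\omega_n'(s_n)=\sigma(1+o(1)),\qquad\omega_n'(s)/\omega_n'(s_n)=1+o(1).\tag{5}$$

The difference $\gamma^b-\gamma_0$ has the form $\sum_{j\le n}c_j\omega_j$ with $\|c_j\|\le B\theta_j$. It is therefore $o(1)$ on the complex disc of radius $1/(2K)$ about zero, and its first two derivatives are $o(1)$ on the disc of half that radius. In particular, $g\circ\gamma^b$ and $H\circ\gamma^b$ are holomorphic and bounded by $C$ on the larger disc.

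The error of interpolating a holomorphic function $q$ at the zeros of a polynomial $\Omega$ is

$$\frac{\Omega(s)}{2\pi i}\oint\frac{q(z)\,dz}{\Omega(z)(z-s)}.$$

We integrate over the boundary of the larger disc, with $\Omega=\omega_n^2$ for the gradient and $\Omega=\omega_n$ for the Hessian. The integrals and their derivatives in $s$ are bounded by $C^{n+1}$. By (5),

$$\|\hat g^b(s)-g(x)\|+\|(\hat g^b)'(s)-H(x)T\|\le C^{n+1}|\sigma|\Pi_n^2,\qquad\|\tilde H(s)-H(x)\|\le C^{n+1}|\sigma|\Pi_n.$$

Since $\|T\|\ge1$, the correction in Step 3 has norm at most $3\|(\hat g^b)'(s)-\tilde H(s)T\|$. Thus $X=\hat H^b(s)-H(x)$ satisfies

$$\|X\|\le C^{n+1}|\sigma|\Pi_n=o(1),\qquad\|XT\|\le C^{n+1}|\sigma|\Pi_n^2.\tag{6}$$

By (5) and $\|x-x_n\|\le2|\sigma|$, the exact counterparts of the left sides of (2) are

$$F(x)=F(x_n)+\sigma(\alpha+o(1)),\qquad T-V(H(x))=b(1+o(1))+O(E_n).\tag{7}$$

In particular, $\|T-V(H(x))\|\le(C+2B)\theta_n\Pi_n\le\Pi_n$. With (6), this yields $\|XV(H(x))\|\le C^{n+1}|\sigma|\Pi_n^2$. Now

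$$(\hat H^b(s)-\lambda_d(x)I)\,V(H(x))=XV(H(x)),$$

and all eigenvalues of $\hat H^b(s)$ but the smallest are at least $1/(2K)$ away from $\lambda_d(x)$. Expanding in its eigenvectors gives

$$\|V(\hat H^b(s))-V(H(x))\|\le C^{n+1}|\sigma|\Pi_n^2.$$

Consequently, the left sides $\Phi_1,\Phi_2$ of (2) differ from those of (7) by at most $C^{n+1}|\sigma|\Pi_n^2=o(1)|\sigma|$. They therefore have the expansions (7) as well. Take $B$ at least twice the constant in the term $O(E_n)$ for $\Phi_2$. For small $\delta$, the continuous map

$$(\sigma,b)\mapsto(\sigma-\Phi_1/\alpha,\ b-\Phi_2)$$

sends the set allowed in Step 4 into itself. Brouwer's theorem provides a solution.

At any solution, $\sigma\ne0$ because $F(x_n)\ne0$. Moreover, $E_{n+1}\le C^{n+1}|\sigma|\Pi_n^2$ and $\Pi_{n+1}=|\omega_n(s)|=|\sigma|\Pi_n(1+o(1))$. Since $|\sigma|\le2K\theta_n\Pi_n$, we obtain (4). □

**Theorem 3.1.** *Let $m=d-1$ and let $\eta$ be sufficiently small. There is $q<1$ such that, on $\mathcal F(K,\eta)$, Algorithm 1 satisfies $\|\xi(x_n)\|\le q^{\tau^n}$. Its iterates stay within $1/K$ of $x_0$ and reach or converge to a ridge point.*

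*Proof.* Put $q=C_1^2\sqrt\eta$. We claim that

$$\Pi_n\le C_1^{-n-2}q^{\tau^n},\qquad\theta_n\le q^{\tau^{n-1}}.$$

This holds for $n=0$. If it holds up to $n$ and $q$ is small, then (3) follows, using $|s_{j+1}-s_j|\le2K\theta_j\Pi_j$. Inequalities (4) and the identity $\tau^{n+1}=2\tau^n+\tau^{n-1}$ give the claim for $n+1$.

Thus $\|\xi(x_n)\|\le E_n\le q^{\tau^n}$. Since $\|x_{n+1}-x_n\|\le4KE_n$, the path has small total length. Its endpoint satisfies $\xi=0$, and the eigenvalue conditions hold there by continuity. □

This proves the upper bound of Theorem 2.1.

### 3.3 Arbitrary Codimension

For the upper bound of Theorem 2.2, we use Shamanskii's method [12] (see also [1]). The point is that the Jacobian of the ridge equation costs only $\kappa$ additional evaluations.

Let the columns of $U$ be an orthonormal basis of the range of $P(x_0)$, and put $\Phi(z)=U^T\xi(x_0+Uz)$. Near zero, $\Phi$ has bounded second derivatives and $\|\xi\|\le2\|\Phi\|$. Since $\|D\Phi(0)^{-1}\|\le K$, for small $\eta$ there is a simple zero $z^*$ with $\|z^*\|\le C\eta$. Differentiating the spectral projector gives

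$$D\xi[y]=PHy+\sum_{j\le m<i}\frac{D^3f[v_i,v_j,y]}{\lambda_i-\lambda_j}\,(v_iv_j^T+v_jv_i^T)\,g.$$

By symmetry of $D^3f$, the coefficients are determined by the derivatives of $H$ along $v_1,\dots,v_m$. They are also determined by those along $v_{m+1},\dots,v_d$.

At a point $z$ with error $e=\|z-z^*\|$, take forward differences of $H$ with step $\|\Phi(z)\|$ along the shorter list. This gives a matrix $A=D\Phi(z^*)+O(e)$. Each step $z\leftarrow z-A^{-1}\Phi(z)$ then multiplies the error by $O(e)$. A cycle of $\kappa$ differences and $\kappa$ steps costs $2\kappa$ evaluations and leaves an error of at most $Ce^{\kappa+1}$. Repeating the cycle proves the bound. □

## 4 Lower Bounds

In Subsection 4.1 we construct a family of densities that can be modified while a method is running. Subsections 4.2 and 4.3 give the modifications needed for the two theorems. Rescaling space changes $K$, $\eta$ and $\varepsilon$ only by fixed factors, so we take $h=1/(2d)$. The positive constants $c$ and $C$ now depend only on $d$.

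### 4.1 Perturbed Gaussian Densities

Let $p_0$ be the centered normal density with covariance $\operatorname{diag}(1,1/2,\dots,1/d)$, and let $x_0=\frac\pi2(e_1+\dots+e_m)$. With superscripts denoting coordinates, put

$$t(x)=(\cos x^1,\dots,\cos x^m,\sin x^{m+1},\dots,\sin x^d).$$

For a real polynomial $\varphi$, let $\|\varphi\|_1$ be the sum of the absolute values of its coefficients. Its *jet* $j^2\varphi(t)$ consists of its derivatives of orders zero, one and two at $t$. For $\|\varphi\|_1<1$, define

$$p_\varphi(x)=p_0(x)\bigl(1+\sin x^1\,\varphi(t(x))\bigr),\qquad f_\varphi=\log p_\varphi.$$

The following lemma, proved in Appendix A, converts these densities into kernel estimates.

**Lemma 4.1.** *Let $\varphi=\sum_k\psi_k$ be a finite sum of real polynomials such that*

$$\sum_k\exp\bigl((1+\deg\psi_k)^2\bigr)\,\|\psi_k\|_1\le\tfrac12.\tag{8}$$

*Given finitely many points, there is a Gaussian kernel density estimate of bandwidth $h$ with the same value, gradient and Hessian as $p_\varphi$ at these points. It can be chosen arbitrarily close to $p_\varphi$, uniformly on the complex unit ball about $x_0$.*

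The map $t$ has a local inverse $x(t)$ with $x(0)=x_0$. Fix a small $\varrho>0$, and let $t\in[-\varrho,\varrho]^d$ and $\|\varphi\|_1\le\varrho$. The Hessian of $f_\varphi$ at $x(t)$ is close to $-\operatorname{diag}(1,\dots,d)$, so we can choose $v_i$ close to $e_i$. Define $R(\varphi,t)\in\mathbb R^{d-m}$ by

$$R_i(\varphi,t)=\langle\nabla f_\varphi(x(t)),v_i\rangle,\qquad i>m.$$

Its norm is the residual at $x(t)$, and it is an analytic function of $(t,j^2\varphi(t))$. By Cauchy's estimates, its $t$-derivatives of each fixed order are bounded uniformly in $\varphi$. Let $\Lambda$ be a Lipschitz constant in $t$.

If also $\|\varphi+\psi\|_1\le\varrho$, first-order perturbation theory gives

$$R(\varphi+\psi,t)=R(\varphi,t)+L\psi+O(\|j^2\psi(t)\|^2),\tag{9}$$

$$L_i\psi=\partial_{a_i}\partial_{b_i}\psi(t)+\text{terms linear in }\psi(t),\nabla\psi(t)\text{ with bounded coefficients}.\tag{10}$$

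Here $a_i=Dt\,v_i$ and $b_i=\sin x^1\,(1+\sin x^1\,\varphi)^{-1}Dt\,w_i$, with $w_i$ as in (1). For small $\varrho$, these vectors are as close as we wish to their values at $t=0$, $\varphi=0$:

$$a_i^0=e_i,\qquad b_i^0=-\frac\pi2\sum_{j\le m}\frac{j}{i-j}\,e_j.\tag{11}$$

Now fix a method. At the cost of one evaluation, we may assume that its first query is $x_0$. We count its output as a final query, and call $t_n=t(x_n)$ the $n$th *node*. We answer query $n$ using $f_{\varphi_n}$, where $\varphi_{-1}=0$ and the increment $\varphi_n-\varphi_{n-1}$ has zero jet at all earlier nodes. Earlier answers and residuals then remain valid.

In both constructions below, the sum (8) over all increments can be made arbitrarily small. Lemma 4.1 then gives a kernel estimate on which the method makes the same queries and obtains the same residuals. This estimate is arbitrarily close to $p_0$ on a fixed complex ball about $x_0$. Since $\log p_0$ satisfies conditions 1–3 of Definition 2.1 with room to spare and has zero residual at $x_0$, the resulting problem belongs to $\mathcal F(K,\eta)$ for all $K\ge K_0$.

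Finally, let $D_n$ be the closed cube about zero of half-width $\varrho(1+2^{-n})/2$. For $i<n$,

$$t_i\notin D_i,\ t_n\in D_n\quad\Longrightarrow\quad\|t_n-t_i\|\ge\varrho2^{-i-2}.\tag{12}$$

For large $K_0$, the node of any point within $1/K_0$ of $x_0$ lies in every $D_n$, and $x(t)$ recovers that point. It thus suffices to bound $\|R(\varphi_n,t_n)\|$ from below whenever $t_n\in D_n$.

### 4.2 The Barrier $1+\sqrt2$

In this subsection we use polynomials in $t^1$ and $t^d$ only. Then $R_d$ also depends only on these two variables, so we replace nodes, cubes and vectors by their projections to this plane. By (11), the projected pairs $(a,b)=(a_d,b_d)$ range over a compact set of linearly independent pairs.

The next lemma measures how much freedom the earlier evaluations leave at a new node. Its proof is given in Appendix A.

**Lemma 4.2.** *There are $A_0,C,c>0$ such that the following holds for $A\ge A_0$ and $n\ge0$. Let $1=\varepsilon_{-1}\ge\varepsilon_0\ge\dots\ge\varepsilon_n>0$ and $\Pi=\varepsilon_0\cdots\varepsilon_{n-1}$ satisfy*

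$$\varepsilon_n\le A^{-(n+1)}\min\{\Pi,\varepsilon_{n-1}^2\}.\tag{13}$$

*Let $t_0,\dots,t_n\in[-1,1]^2$ and $t\in D_0$ satisfy $\|t_i-t\|\ge2\varepsilon_i$, and let $L_d$ be the functional (10) at $t$. Then some polynomial $\psi$ of degree at most $3n+5$ has zero jet at every $t_i$ and satisfies*

$$\|\psi\|_1\le C^{n+1},\qquad L_d\psi\ge c\,\varepsilon_n\Pi^2,\qquad\|j^2\psi(t)\|^2\le C\,L_d\psi.$$

*Proof of the lower bound in Theorem 2.1.* For large $A$, put $\varepsilon_n=A^{-k_n}$, where

$$k_0=1,\qquad k_{n+1}=k_n+2(k_0+\dots+k_{n-1})+(n+2)^2.$$

Then $k_1=5$ and $k_{n+1}=2k_n+k_{n-1}+2n+3$ for $n\ge1$. The two recurrences imply (13) for every $n$, and the second gives $k_n=O(\tau^n)$.

We maintain the property

$$t_i\notin D_i\quad\text{or}\quad|R_d(\varphi_i,t_i)|\ge4\Lambda\varepsilon_i.\tag{14}$$

For $i=0$, take $\varphi_0=4\Lambda\varepsilon_0t^d$. The Hessian at $x_0$ remains diagonal, and $R_d=4\Lambda\varepsilon_0$.

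Suppose that (14) holds up to $n$. If it holds at $t_{n+1}$ with $\varphi_{n+1}=\varphi_n$, make that choice. Otherwise $t_{n+1}\in D_{n+1}$ and $|R_d(\varphi_n,t_{n+1})|<4\Lambda\varepsilon_{n+1}$. By (12) or the Lipschitz bound, $\|t_{n+1}-t_i\|\ge2\varepsilon_i$ for all $i\le n$.

Take $\psi$ from Lemma 4.2 and set

$$\varphi_{n+1}=\varphi_n+\theta\psi,\qquad\theta=\frac{9\Lambda\varepsilon_{n+1}}{L_d\psi}\le CA^{-(n+2)^2}.$$

The remainder in (9) is $O(\theta^2L_d\psi)=O(\theta\varepsilon_{n+1})$, which is below $\Lambda\varepsilon_{n+1}$ for large $A$. This proves (14) at $t_{n+1}$.

The increment contributes at most $C^{n+2}(e^9/A)^{(n+2)^2}$ to (8), so the whole sum tends to zero as $A\to\infty$. By Subsection 4.1, every method using $n$ evaluations fails to find an $\varepsilon$-solution on some kernel estimate when $\varepsilon<4\Lambda\varepsilon_{n+1}$. Since $\log(1/\varepsilon_{n+1})=O(\tau^n)$, the claim follows. □

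### 4.3 Large Dimension and Codimension

We return to polynomials in all $d$ variables. The next lemma, also proved in Appendix A, shows that $J-1$ evaluations always leave a new direction in which the residual can be moved.

**Lemma 4.3.** *If $\varrho$ is small, there is $c_0>0$ with the following property. For any subspaces $\mathcal E\subset\mathbb R^d$ and $\mathcal Z\subset\mathbb R^{d-m}$ of codimension at most $J-1$, there are unit vectors $u,u'\in\mathcal E$ and $z\in\mathcal Z$ such that*

$$|u^TS_zu'|\ge c_0,\qquad S_z=\sum_{i>m}z_i\,(a_ib_i^T+b_ia_i^T).$$

We also use Kergin interpolation [3, 4]. For a smooth function $W_0$ on a cube and points $y_0,\dots,y_r$ in it, the polynomial

$$W(y)=\sum_{l=0}^r\int_{\Sigma_l}D^lW_0\Bigl(\sum_{i\le l}\vartheta_iy_i\Bigr)[y-y_0,\dots,y-y_{l-1}]\,d\vartheta$$

agrees with $W_0$ at these points. Here $\Sigma_l$ is the standard simplex, of measure $1/l!$. The formula shows that $\deg W\le r$ and $\|W\|_1\le C(d,r)\|W_0\|_{C^r}$, however close together the points are.

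*Proof of the lower bound in Theorem 2.2.* Divide the queries into rounds of length $J$, writing $n=sJ+l$ with $0\le l<J$. Put $\Gamma=8J^2$ and $\delta_s=\delta_0^{\Gamma^s}$, where $\delta_0\le2^{-J}$ is small. We shall ensure that every node of round $s$ satisfies

$$t_n\notin D_n\quad\text{or}\quad\|R(\varphi_n,t_n)\|\ge\delta_{s+1}.\tag{15}$$

Call $t_n$ *near* if $t_n\in D_n$ and $\|R(\varphi_{n-1},t_n)\|<2^{-l-1}\delta_s$, and *far* otherwise. At a far node we make no change, and (15) holds.

During round $s$, we maintain a vector $q$ and a number $0<e\le1$ such that $\|q\|\le1/e$ and $\langle q,R\rangle=1$ at all near nodes answered in this round. Initially $q=0$ and $e=1$.

Let $t_n$ be near and put $\beta=1-\langle q,R(\varphi_{n-1},t_n)\rangle$. If $\beta=0$, no change is needed. Otherwise, we build an increment from three kinds of factors.

First, consider the nodes of earlier rounds and the far nodes of this round. By (12), (15) and the Lipschitz bound, a node of round $s'<s$ is at distance at least $c\delta_{s'+1}$ from $t_n$. The decreasing thresholds likewise put a far node of this round at distance at least $c\delta_s$. For each such $t_i$, take the affine function with unit gradient that vanishes at $t_i$ and equals $\|t_n-t_i\|$ at $t_n$. Their product $\Omega$ satisfies

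$$\|\Omega\|_1\le C^n,\qquad\Omega(t_n)\ge c^n\delta_s^{J-1}(\delta_1\cdots\delta_s)^J\ge c^n\delta_s^{2J},$$

where we used $J\Gamma/(\Gamma-1)\le J+1$.

Second, let $y_1,\dots,y_r$ be the earlier near nodes of this round, so that $r\le J-1$. Apply Kergin interpolation to $e(1-\langle q,R(\varphi_{n-1},\cdot)\rangle)$ at these nodes and $t_n$. We obtain $W$ with

$$W(y_i)=0,\qquad W(t_n)=e\beta,\qquad\|W\|_1\le C.$$

Third, Lemma 4.3 gives $u,u'$ orthogonal to all $y_i-t_n$, and $z$ orthogonal to all $R(\varphi_{n-1},y_i)$. With $\gamma=\delta_s^{6J+1}$, set $\varphi_n=\varphi_{n-1}+\psi$, where

$$\psi(y)=\pm\gamma\,\frac{\Omega(y)^3}{\Omega(t_n)^3}\,W(y)\,\langle u,y-t_n\rangle\,\langle u',y-t_n\rangle.$$

Three factors vanish at every earlier node, so the jets there are unchanged. Also $\deg\psi\le3n+J+1$ and $\|\psi\|_1\le C^{n+1}\delta_s$. Hence the sum (8) tends to zero with $\delta_0$.

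At $t_n$, the value and gradient of $\psi$ vanish, and its Hessian is $\pm\gamma e\beta(uu'^T+u'u^T)$. Thus $|\langle z,L\psi\rangle|\ge c_0\gamma e|\beta|$. Choose the sign so that this term does not oppose $\langle z,R(\varphi_{n-1},t_n)\rangle$. Write $R^+=R(\varphi_n,t_n)$ and $\beta^+=1-\langle q,R^+\rangle$. Since $e|\beta|\le C$ and $\gamma$ is small, (9) gives

$$|\langle z,R^+\rangle|\ge\tfrac12c_0\gamma e|\beta|,\qquad|\beta^+|\le(1+C\gamma)|\beta|\le2|\beta|.$$

Replace $q$ by $q+\beta^+z/\langle z,R^+\rangle$. Then $\langle q,R\rangle=1$ at $y_1,\dots,y_r$ and $t_n$. The new norm is at most $1/e+4/(c_0\gamma e)$, so we may replace $e$ by $e\delta_s^{6J+2}$.

There are at most $J$ updates in a round. Every near node therefore has $\|R\|\ge e\ge\delta_s^{J(6J+2)}\ge\delta_{s+1}$, which proves (15). Since $\log(1/\delta_{s+1})=O(\Gamma^{n/J})$, the claim follows from Subsection 4.1. □

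## 5 Conclusions and Discussion

We have bounded how far the local convergence of GTRN can be improved with the information it already computes. In codimension one, its linear rate can be raised to order $1+\sqrt2$ and no further. Some order above one is attainable for every ridge dimension. The best order tends to one exactly when both the dimension and the codimension tend to infinity.

These results concern deterministic methods near nondegenerate ridges, and the samples used in the lower bounds depend on the method and the accuracy. Algorithm 1 uses exact arithmetic and growing memory. We have not studied its numerical stability or its performance at practical tolerances. The exact order for $1\le m\le d-2$ also remains open. For ridge curves in $\mathbb R^3$, our bounds place it between $\sqrt2$ and $1+\sqrt2$.

## A Proofs of Lemmata 4.1–4.3

*Proof of Lemma 4.1.* Let $\nu_0$ be the centered normal density with covariance $\operatorname{diag}(1/j-h^2)$, so that $p_0=G_h*\nu_0$. Put $S=\operatorname{diag}(1-jh^2)$. As a function of $y$, the quotient $G_h(x-y)\nu_0(y)/p_0(x)$ is the normal density with mean $Sx$ and covariance $h^2S$. Hence

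$$p_0(x)e^{i\langle k,x\rangle}=e^{h^2k^TS^{-1}k/2}\int G_h(x-y)\,e^{i\langle S^{-1}k,y\rangle}\nu_0(y)\,dy,$$

and the factor before the integral is at most $e^{\|k\|^2}$.

For a polynomial $\psi$, the function $\sin x^1\,\psi(t(x))$ is a trigonometric polynomial. Its frequencies have norm at most $1+\deg\psi$, and the moduli of its coefficients sum to at most $\|\psi\|_1$. By (8), we thus have $p_\varphi=G_h*\nu$, where $\nu=\nu_0(1+\chi)$ for a real continuous $\chi$ with $|\chi|\le1/2$. Since $p_\varphi-p_0$ is odd in $x^1$, the positive function $\nu$ has integral one.

We use the following case of the theorem of Seymour and Zaslavsky [11]. Given a probability measure of full support on $\mathbb R^d$ and finitely many bounded continuous functions, there is a finite set on which the equally weighted average of each function equals its integral.

The functions $G_h(z-\cdot)$, with $z$ in the closed complex unit ball about $x_0$, form a compact set in the supremum norm. Choose a finite $\delta$-net in this set. Apply the theorem to $\nu$, the real and imaginary parts of the net, and the derivatives of $G_h(x-\cdot)$ of order at most two at the prescribed points $x$. The resulting kernel estimate has the required derivatives and differs from $p_\varphi$ by at most $2\delta$ on the ball. □

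*Proof of Lemma 4.2.* We first describe a polynomial version of a Blaschke–Potapov product [6]. Let $z,z_1,\dots,z_k\in[-1,1]^2$ and $0<\delta_i\le\min\{1,\|z_i-z\|\}$. Put

$$\ell_i(y)=\delta_i\Bigl(1-\frac{\langle y-z,z_i-z\rangle}{\|z_i-z\|^2}\Bigr),\qquad\Omega=\prod_i\ell_i.$$

Starting with $Y_0(y)=y-z$, define $Y_i=(I-Q_i+\ell_iQ_i)Y_{i-1}$. Here $Q_i$ is a rank-one orthogonal projector whose range contains $Y_{i-1}(z_i)$.

The map $Y=Y_k$ has degree at most $k+1$ and vanishes at $z$ and at every $z_i$. Since $\|\nabla\ell_i\|\le1$, the coefficient norms of $Y$ and $\Omega$ are at most $C^{k+1}$. The matrix $M=DY(z)$ is the product of the matrices $I-Q_i+\delta_iQ_i$, so

$$\|M\|\le1,\qquad\det M=\Omega(z)=\prod_i\delta_i.\tag{16}$$

We now distinguish two cases according to $r=\|t-t_n\|$.

*Case 1: $r\ge\sqrt{\varepsilon_n}$.* Use the center $z=t$ and the points $t_0,\dots,t_n$, with $\delta_i=\varepsilon_i$ for $i<n$ and $\delta_n=\sqrt{\varepsilon_n}$. Then $\Delta=\det M=\sqrt{\varepsilon_n}\,\Pi$. Let $u$ and $u'$ be the unit vectors along $Ma$ and $Mb$, and set

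$$\psi=\Omega\,\langle u,Y\rangle\,\langle u',Y\rangle.$$

All three factors vanish at every $t_i$, and the bounds on degree and norm hold. At $t$, the value and gradient of $\psi$ vanish, and $\|j^2\psi(t)\|\le C\Delta$. Finally,

$$L_d\psi=\Delta\,\|Ma\|\,\|Mb\|\,(1+\langle u,u'\rangle^2)\ge\Delta^2|\det(a,b)|\ge c\,\Delta^2.$$

Since $\Delta^2=\varepsilon_n\Pi^2$, this gives both remaining estimates.

*Case 2: $r<\sqrt{\varepsilon_n}$.* By (13), $r\le A^{-(n+1)/2}\varepsilon_{n-1}$, so $\|t_i-t_n\|\ge\varepsilon_i$ for $i<n$. Use the center $z=t_n$ and the points $t_0,\dots,t_{n-1}$, with $\delta_i=\varepsilon_i$. By (16), the singular values of $M$ are $\mu$ and $\Pi/\mu$, where $\sqrt\Pi\le\mu\le1$.

Substitute $y=t_n+r\zeta$. All expansions below hold in the $C^2$ norm on $\|\zeta\|\le2$, and $o(1)$ refers to $A\to\infty$, uniformly in $n$. Each $\ell_i/\delta_i$ equals one plus a linear function of $\zeta$ with gradient at most $A^{-(n+1)/2}$. With Taylor's formula for $Y$, this gives

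$$\Omega=\Pi(1+o(1)),\qquad Y=r\bigl(M\zeta+O(C^{n+1}r)\bigr).$$

Choose unit vectors $u$ and $\nu$ with $M^Tu=\mu\nu$. Since $r/\mu\le\sqrt{\varepsilon_n/\Pi}\le A^{-(n+1)/2}$, we have

$$\langle u,Y\rangle=r\mu\bigl(\langle\nu,\zeta\rangle+o(1)\bigr).\tag{17}$$

Next, define a polynomial map $Z$ and a number $0<\sigma\le1$ by

$$\begin{cases}Z=\Omega\,(y-t_n),\quad\sigma=\Pi,&\text{if }r\mu\ge\varepsilon_n,\\ Z=\sigma M^{-1}Y,\quad\sigma=\Pi/\mu,&\text{if }r\mu<\varepsilon_n.\end{cases}$$

In the second alternative, $\|\sigma M^{-1}\|=1$ and $r\|M^{-1}\|<\varepsilon_n/\Pi\le A^{-(n+1)}$. In both alternatives, $Z$ therefore vanishes at $t_0,\dots,t_n$, has coefficient norm at most $C^{n+1}$, and satisfies

$$Z=r\sigma(\zeta+o(1)),\qquad r\mu\sigma^2\ge\varepsilon_n\Pi^2.\tag{18}$$

In the second alternative, the last inequality uses $r\ge\varepsilon_n$ and $\mu\le1$.

The point $t$ corresponds to a unit vector $\zeta_0$. On quadratic forms $Q$, consider the functional

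$$Q\mapsto\partial_a\partial_b\bigl(\langle\nu,\cdot\rangle Q\bigr)(\zeta_0)=\partial_{\zeta_0}\partial_a\partial_b\bigl(\langle\nu,\cdot\rangle Q\bigr).$$

If it were zero, the operator $\partial_{\zeta_0}\partial_a\partial_b$ would annihilate every cubic form divisible by $\langle\nu,\cdot\rangle$. It would then be a multiple of $\partial_{\nu^\perp}^3$, and unique factorization would make $a$ and $b$ parallel. The functional is thus nonzero. By compactness, it takes a value of at least $c$ at some $Q$ with $\|Q\|_1=1$, uniformly in $\nu,\zeta_0,a,b$.

Set $\psi=\langle u,Y\rangle\,Q(Z)$. This polynomial has zero jet at every $t_i$, degree at most $3n+3$ and norm at most $C^{n+1}$. By (17) and (18),

$$\psi=r^3\mu\sigma^2\bigl(\langle\nu,\zeta\rangle Q(\zeta)+o(1)\bigr).$$

Its second derivatives in $y$ have scale $r\mu\sigma^2\le1$, and the lower-order terms of $L_d$ carry a further factor $r=o(1)$. Hence $L_d\psi\ge c\,r\mu\sigma^2$ and $\|j^2\psi(t)\|\le C\,r\mu\sigma^2$. Together with (18), these inequalities complete the proof. □

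*Proof of Lemma 4.3.* We may assume that both codimensions equal $J-1$. Consider first the vectors (11). Since $\dim\mathcal Z=d-m-J+1\ge J$, some unit vector $z\in\mathcal Z$ has at least $J$ nonzero entries.

With respect to $\mathbb R^m\oplus\mathbb R^{d-m}$, the matrix $S_z$ has zero diagonal blocks. Its off-diagonal block has entries $-\frac\pi2\,jz_i/(i-j)$, where $j\le m<i$. Every square submatrix of the Cauchy matrix $(1/(i-j))$ is nonsingular. Since $m\ge J$, this block has rank at least $J$, and $S_z$ has rank at least $2J$.

Restricting a bilinear form to $\mathcal E$ lowers its rank by at most $2(J-1)$, so the restriction of $S_z$ is nonzero. The maximum of $|u^TS_zu'|$ over unit vectors $u,u'\in\mathcal E$ and $z\in\mathcal Z$ is therefore positive. This maximum depends continuously on the two subspaces and on the vectors $a_i,b_i$. Compactness of the Grassmannians gives a uniform positive lower bound, which persists for small $\varrho$. □
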